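# Strong Regularity Does Not Permit Acceleration: A Nearly Quadratic Lower Bound for Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a linear variational inequality $q+Ax+\partial\varphi(x)\ni0$, with $\|A\|\le1$ and $\varphi$ convex, whose solution is unique and depends on $q$ with Lipschitz constant $\kappa$. For monotone $A$, relative accuracy $\varepsilon$ is reached with $O(\kappa\log(1/\varepsilon))$ proximal evaluations. We prove that without monotonicity, for every $\delta\in(0,1)$ and all large $\kappa$, every method needs at least $c_\delta\kappa^{2-\delta}\log(1/\varepsilon)$ evaluations on some problem of high dimension. This includes randomized methods. The same bound holds for variational inequalities over closed convex sets when strong regularity is required on a neighborhood of any prescribed finite size. An upper bound of order $\kappa^2\log(\kappa/\varepsilon)$, valid when the neighborhood is large enough, shows that the exponent 2 is exact. The hard problems are neither polyhedral nor symmetric.

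## 1. Introduction

Let $A$ be an $n\times n$ matrix and $\varphi$ a closed, proper, convex function on $\mathbb R^n$. Our subject is the linear variational inequality

$$q+Ax+\partial\varphi(x)\ni0. \tag{1}$$

When $\varphi$ is the indicator of a closed convex set $C$, this reads

$$q+Ax+N_C(x)\ni0. \tag{2}$$

Write $L(q)$ for the solution set, fix $x_0\in L(q_0)$, and put $v_0=-q_0-Ax_0$. Following Robinson [13], the problem is *strongly regular* at $(q_0,x_0)$ if $L$ has a single-valued Lipschitz localization there. Problems of this form are the linearizations through which nonlinear variational inequalities are analyzed and solved.

Dontchev and Rockafellar [3] characterized strong regularity of (2) for polyhedral $C$ by the Aubin property, by lower semicontinuity, and by their critical face condition. Ma and Sun [7] extended the first equivalence to $C^2$-cone reducible sets and showed that it fails for general convex sets; see also Ouyang and Milzarek [10]. None of this theory needs $A$ to be monotone. It identifies nonmonotone problems that are as stable as strongly monotone ones.

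We ask whether these problems are also as easy to solve. For linear equations they are. With condition number $\kappa$, the Chebyshev method for the normal equations needs $O(\kappa\log(1/\varepsilon))$ matrix-vector products whether or not the matrix is monotone, and this order is optimal in high dimension [8]. For monotone variational inequalities the same order is attainable (Remark 3). We show that for strongly regular variational inequalities it is not.

Throughout, norms are Euclidean, $t_+=\max\{t,0\}$, $\operatorname{prox}_{\mu\varphi}=(I+\mu\partial\varphi)^{-1}$ and $P=\operatorname{prox}_\varphi$. By Minty's theorem [14], $u\mapsto(P(u),u-P(u))$ parametrizes $\operatorname{gph}\partial\varphi$. Both components are nonexpansive, and the inverse is $(x,v)\mapsto x+v$.

**Definition 1.** *For $R\in(0,\infty]$ let $G_R$ be the set of $(x,v)\in\operatorname{gph}\partial\varphi$ with $\|x+v-x_0-v_0\|\le R$. A matrix $B$ is* $\kappa$-injective *on $G_R$ if*

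$$\|x-x'\|\le\kappa\|B(x-x')+v-v'\|\quad\text{for all }(x,v),(x',v')\in G_R.$$

Suppose that $\|A\|\le1$, as can be arranged by scaling (1), and that $A$ is $\kappa$-injective on $G_R$ with $\kappa\ge1$. The normal map $F_A(u)=AP(u)+u-P(u)$ then satisfies

$$\|u-u'\|\le3\kappa\|F_A(u)-F_A(u')\| \tag{3}$$

on the ball of radius $R$ about $x_0+v_0$. By invariance of domain, the image of this ball contains the open ball of radius $R/(3\kappa)$ about $-q_0$. Thus Definition 1 for $A$ is strong regularity with an explicit Lipschitz constant and neighborhood. For $R=\infty$ it says that $L$ is single-valued and $\kappa$-Lipschitz everywhere.

**Definition 2.** *For $\kappa\ge1$ and $\rho\in[4\kappa,\infty]$, the class $\mathcal P(\kappa,\rho)$ consists of the data $(A,\varphi,q_0,x_0,q)$, in any dimension, such that $q\ne q_0$, $\|A\|\le1$, and $A$ is $\kappa$-injective on $G_R$ for $R=\rho\|q-q_0\|$. We write $x^*$ for the unique solution of (1) with $(x^*,-q-Ax^*)\in G_R$.*

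A *method* is given all the data except $\varphi$, together with $\kappa$, $\rho$ and $\varepsilon$. It may compute without charge and may use randomness. It learns about $\varphi$ through *queries*, each returning $\operatorname{prox}_{\mu\varphi}(x)$ for a pair $(\mu,x)$ of its choice. For (2) a query is a projection onto $C$. The method *succeeds* if its output $\hat x$ satisfies

$$\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|.$$

Let $T(\kappa,\rho,\varepsilon)$ be the least number of queries with which some method succeeds, with probability at least $1/2$, on every problem in $\mathcal P(\kappa,\rho)$.

We prove that for $\delta\in(0,1)$, $\kappa\ge\kappa_0(\delta)$, $\varepsilon\in(0,1/4]$ and $10^8\kappa^3\le\rho\le\infty$,

$$c_\delta\,\kappa^{2-\delta}\log(1/\varepsilon)\ \le\ T(\kappa,\rho,\varepsilon)\ \le\ C\,\kappa^2\log(\kappa/\varepsilon). \tag{4}$$

For finite $\rho$ the same bounds hold for the subclass of problems (2). The lower bound is the main result. The upper bound rests on known merit functions and is included to show that the exponent is sharp.

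Section 2 constructs a system of equations on a tree. Its unknowns can only be discovered one at a time, yet its Lipschitz constant is not much more than the square root of their number. Section 3 converts this system into a problem (1) and proves the lower bound. Section 4 applies the result to convex sets and to games. Section 5 proves the upper bound and compares the results with earlier work.

## 2. Strong Regularity on a Tree

The classical hard problem is a chain in which each unknown copies its predecessor. Errors add up along it, so a chain of length $N$ has a Lipschitz constant of order $N$.

We use a tree of relays instead. A node receives a value and should return that value, but it can do so only after its $M$ children have answered, one after another. Each child that returns too little draws on a common budget, which is charged with the *square* of the shortfall. This costs a factor of about $\sqrt{M\log M}$ per level in the Lipschitz constant, while the length grows by the factor $M$.

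Fix an integer $M\ge2$, and put

$$c_k=5-\frac{k-1}{M},\qquad \Lambda=7\sqrt{M(10+\ln M)},\qquad \sigma(s)=\begin{cases}s(3-s)/2,&0\le s\le1,\\ \sqrt s,&s\ge1.\end{cases}$$

The derivative of $\sigma$ is Lipschitz on $[0,\infty)$. For real $u,b_1,\dots,b_M$ define

$$z_1=5u_+^2,\qquad d_k=(\sqrt{z_k}-b_k)_+,\qquad z_{k+1}=\big(z_k-u_+^2/M-d_k^2\big)_+\quad(1\le k\le M), \tag{5}$$

$$t_k=\frac{u}{\sqrt M}\,\sigma\Big(\frac{Mz_k}{u^2}\Big),\qquad r=\min\Big\{u_+,\ \sqrt{4u_+^2-z_{M+1}}\Big\}, \tag{6}$$

with $t_k=0$ for $u\le0$. Since $z_k\le c_ku_+^2$, these functions are well defined and continuous. The function $t_k$ depends only on $u,b_1,\dots,b_{k-1}$, and it is positive exactly when $z_k$ is. From (5) we also read off that

$$z_{k+1}>0\ \Longrightarrow\ z_k>u^2/M,\quad t_k=\sqrt{z_k},\quad d_k<t_k,\quad b_k>0, \tag{7}$$

$$r<u\ \Longrightarrow\ z_{M+1}>0,\quad r^2=d_1^2+\dots+d_M^2. \tag{8}$$

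Take $m+1$ complete $M$-ary trees of height $J$, numbered $0,\dots,m$, where leaves have height 0. Give each node $\nu$ two coordinates, $u_\nu$ and $b_\nu$. List the coordinates tree by tree in depth-first order: first $u_\nu$, then the subtrees of the children $\nu1,\dots,\nu M$, and last $b_\nu$. Each tree has $N_1\ge2M^J$ coordinates, and together they form a vector $\xi\in\mathbb R^N$ with $N=(m+1)N_1$.

To each node we attach two functions of $\xi$.

- If $\nu$ is the $k$th child of $\pi$, let $t_\nu=t_k(u_\pi,b_{\pi1},\dots,b_{\pi M})$. If $\nu$ is the root of tree $i\ge1$, let $t_\nu=\frac12(b_\pi)_+$, where $\pi$ is the root of tree $i-1$. For the root of tree 0, let $t_\nu=0$.
- If $\nu$ is a leaf, let $r_\nu=0$. Otherwise let $r_\nu=r(u_\nu,b_{\nu1},\dots,b_{\nu M})$.

We need a potential whose partial gradient produces these functions. For $t,r\ge0$ and real $u,w$ put

$$h(t,w)=\int_0^w(t-|\tau|)_+\,d\tau,\qquad H(u,r,w)=\frac12\int_0^w\big(u-\max\{r,|\tau|\}-|\tau|\big)_+\,d\tau.$$

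Let $\omega\in\mathbb R^N$ have entries $\omega_\nu$ and $\omega'_\nu$ in the positions of $u_\nu$ and $b_\nu$. Define

$$\Psi_i(\xi,\omega)=\begin{cases}h(t_\nu,\omega_\nu)&\text{if $i$ is the position of }u_\nu,\\ H(u_\nu,r_\nu,\omega_\nu+\omega'_\nu)&\text{if $i$ is the position of }b_\nu,\end{cases}$$

and set $\Psi=\sum_{i\le N}\Psi_i$ and $\Psi^k=\sum_{i\le k+1}\Psi_i$.

**Chain Lemma.** (a) *The term $\Psi_i$ depends only on $\xi_1,\dots,\xi_{i-1}$ and $\omega_1,\dots,\omega_i$. It vanishes when $\omega=0$. Moreover $\Psi_1=0$, and for $i\ge2$ the term $\Psi_i$ vanishes when $\xi_{i-1}\le0$.*

(b) *There is $\beta\ge1$, depending only on $M$, such that $\Psi$ and every $\Psi^k$ have a $\beta$-Lipschitz gradient. Their gradients with respect to $\xi$ have norm at most $\beta\|\xi\|$.*

**Proof.** Part (a) follows from the ordering together with (7) and (8). Indeed, $t_\nu>0$ requires the coordinate just before $u_\nu$ to be positive, and $r_\nu<u_\nu$ requires the coordinate just before $b_\nu$ to be positive.

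For (b), let $C$ denote constants depending only on $M$. We use the following fact: a continuous map that vanishes outside an open set, and is locally $C$-Lipschitz on that set, is $C$-Lipschitz everywhere.

On the open set $\{z_k>0\}$, (7) gives $u^2/M<z_i\le5u^2$ and $d_i<\sqrt{z_i}$ for $i<k$. Induction in (5) shows that $z_k$ has a locally Lipschitz gradient there, with $\|\nabla z_k\|\le Cu$ and $\|\nabla^2z_k\|\le C$ almost everywhere. Hence on that set

$$t_k\le Cu,\qquad\|\nabla t_k\|\le C,\qquad\|\nabla^2t_k\|\le C/u.$$

On $\{r<u\}$, the function $r$ is locally $C$-Lipschitz by (8), and $r^2=4u^2-z_{M+1}$ has bounded Hessian. Therefore $r\|\nabla^2r\|\le C$ on $\{0<r<u\}$. It follows that $t_k$ and $u_+-r$ are globally Lipschitz.

Write $[w]_c$ for the projection of $w$ onto $[-c,c]$, and put $s=(\min\{u-r,u/2\})_+$. Then

$$\partial_th=[w]_t,\qquad\partial_uH=\tfrac12[w]_s,\qquad\partial_rH=-\tfrac12[w]_{\min\{s,r\}}.$$

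These derivatives are Lipschitz, and so are $\partial_wh$ and $\partial_wH$.

The field $[w]_{t_k}\nabla t_k$, extended by zero outside $\{t_k>0\}$, is continuous. It is locally $C$-Lipschitz on that set, because $|[w]_{t_k}|\le t_k\le Cu$. The same holds for the field $\partial_rH\,\nabla r$ and the set $\{0<r<u\}$, because $|\partial_rH|\le\min\{r,u-r\}$ there. The terms belonging to roots are handled in the same way.

Thus each $\Psi_i$ is locally Lipschitz, and its gradient agrees almost everywhere with a $C$-Lipschitz field. So $\nabla\Psi_i$ exists everywhere and is $C$-Lipschitz. Each coordinate of $(\xi,\omega)$ occurs in at most $M+2$ terms, which gives $\beta$. Finally, $\nabla\Psi_i(0,\omega)=0$ by (a), and this gives the last assertion. □

The next estimate is the heart of the paper.

**Proposition 1.** *For every $\omega$, the map $\xi\mapsto\xi-\nabla_\omega\Psi(\xi,\omega)$ is a bijection of $\mathbb R^N$. Its inverse is Lipschitz with constant $K=9(8\Lambda)^J$.*

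**Proof.** Fix $\omega$. The equation $\xi-\nabla_\omega\Psi(\xi,\omega)=p$ is the system

$$u_\nu=a_\nu+g_\nu+p_\nu,\qquad b_\nu=g_\nu+p'_\nu, \tag{9}$$

where, with $o_\nu=|\omega_\nu+\omega'_\nu|$,

$$a_\nu=(t_\nu-|\omega_\nu|)_+,\qquad g_\nu=\tfrac12\big(u_\nu-\max\{r_\nu,o_\nu\}-o_\nu\big)_+.$$

Consider the equations of the subtree rooted at a node $\nu$ of height $j$, and treat $a_\nu$ as a free real input $a$. For the moment let $p$ and $\xi$ denote the right-hand sides and the unknowns of this subtree. We claim that there is a unique solution for every $(a,p)$, and that the differences between any two such solutions obey

$$|\Delta b_\nu|\le|\Delta a|+\lambda_j\|\Delta p\|,\qquad\|\Delta\xi\|\le\alpha_j\big(|\Delta a|+\lambda_j\|\Delta p\|\big), \tag{10}$$

where $\lambda_j=\sqrt{2j+2}$ and $\alpha_j=3(4\Lambda)^j$.

We argue by induction on $j$. Write $\lambda=\lambda_{j-1}$, and let $\tilde p=(p^1,\dots,p^M)$ collect the right-hand sides of the children's subtrees. For a leaf we have $r_\nu=0$ and $\lambda=0$, and only Step 3 is needed.

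*Step 1: the inputs of the children.* Regard $u=u_\nu$ as a parameter. By induction the children's systems can be solved uniquely, one after another. Their outputs $b_k=b_{\nu k}$, the numbers $t_k$, and $r=r_\nu$ thereby become Lipschitz functions of $(u,\tilde p)$. We show that $t=(t_1,\dots,t_M)$ satisfies

$$\|\Delta t\|\le\Lambda\big(|\Delta u|+\lambda\|\Delta\tilde p\|\big). \tag{11}$$

Move $(u,\tilde p)$ along a segment, and denote derivatives by dots at a point where all of them exist. The input $a_{\nu k}$ is a nonexpansive function of $t_k$. So (10) allows us to write

$$\dot b_k=\gamma_k\dot t_k+e_k,\qquad|\gamma_k|\le1,\qquad|e_k|\le\lambda\|\dot p^k\|.$$

Wherever $t_k=0$ we have $\dot t_k=0$, since $t_k\ge0$. We may therefore assume $u>0$. Let $l\le M+1$ be the last index with $z_l>0$. For $k<l$, (5) and (7) give

$$\dot z_{k+1}=(1-\theta_k)\dot z_k-\frac{2u\dot u}{M}+2d_ke_k,\qquad\theta_k=(1-\gamma_k)\frac{d_k}{t_k}\in[0,2]. \tag{12}$$

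Here $\dot z_1=10u\dot u$ and $\sum_{k<l}d_k^2\le5u^2$. Consequently

$$|\dot z_k|\le12u\big(|\dot u|+\|e\|\big)\qquad(k\le l).$$

With $s_k=Mz_k/u^2$ we have

$$\dot t_k=\frac{\sqrt M}{u}\,\sigma'(s_k)\,\dot z_k+\frac{\dot u}{\sqrt M}\big(\sigma(s_k)-2s_k\sigma'(s_k)\big).$$

By (5), $s_{l-i}>i$ for $i\ge1$. So the second term vanishes for $k<l$, and for $k=l$ it is at most $|\dot u|$ in absolute value. Also

$$\sum_{k\le l}\sigma'(s_k)^2\le\frac94+\sum_{i=1}^M\frac1{4i}\le\frac{10+\ln M}{4}.$$

Hence $\|\dot t\|\le\Lambda(|\dot u|+\|e\|)$, and integration gives (11).

*Step 2: the total shortfall.* We show that

$$r\text{ is nondecreasing in }u\text{ and $\lambda$-Lipschitz in }\tilde p. \tag{13}$$

Recall that $0\le r\le u_+$. Where $r=0$ we have $\dot r=0$, and where $r=u>0$ we have $\dot r=\dot u$. It remains to consider points with $0<r<u$.

At such a point put $Q_k=\sum_{i<k}d_i^2$. Then $z_k=c_ku^2-Q_k$ and $Q_{M+1}=r^2<u^2$. Since $c_k\ge4$, we get $t_k^2\ge4Q_{k+1}-Q_k\ge4d_k^2$, and so $\theta_k\le1$. Equation (12) becomes

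$$\dot Q_{k+1}=(1-\theta_k)\dot Q_k+2\theta_kc_ku\dot u-2d_ke_k,\qquad\dot Q_1=0.$$

If only $u$ varies and $\dot u=1$, then $e=0$ and $\dot Q_{M+1}\ge0$. If only $\tilde p$ varies, then $|\dot Q_{M+1}|\le2r\|e\|$, so $|\dot r|\le\|e\|$. This proves (13).

*Step 3: closing the loop.* By (13), the function $g=g_\nu(u,\tilde p)$ is $(\lambda/2)$-Lipschitz in $\tilde p$, and $\Delta g\le\Delta u/2$ when only $u$ increases. Thus $u-g$ is continuous and increases in $u$ at a rate of at least $1/2$. The first equation of (9),

$$u-g(u,\tilde p)=a+p_\nu,$$

therefore has a unique solution.

If the right-hand side increases by $s>0$ with $\tilde p$ fixed, then $0<\Delta u\le2s$, and so $\Delta g=\Delta u-s\in(-s,s]$. If only $\tilde p$ changes, then $\Delta g=\Delta u$ and $|\Delta u|\le\lambda\|\Delta\tilde p\|$. Put $B=|\Delta a|+\lambda_j\|\Delta p\|$. Combining the two cases and using $\lambda_j^2=\lambda^2+2$, we obtain

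$$|\Delta b_\nu|\le|\Delta a|+|\Delta p_\nu|+|\Delta p'_\nu|+\lambda\|\Delta\tilde p\|\le B,\qquad|\Delta u|\le2B.$$

For a leaf this proves (10). Otherwise (11) gives $\|\Delta t\|\le3\Lambda B$, and the induction hypothesis yields

$$\|\Delta\xi\|\le3B+\alpha_{j-1}(3\Lambda B+B)\le4\Lambda\alpha_{j-1}B.$$

The claim is proved.

Now solve the $m+1$ trees in order, and let $B_i$ be the quantity $B$ for the root of tree $i$. The input of that root changes by at most $B_{i-1}/2$, where $B_{-1}=0$. Hence $B_i\le B_{i-1}/2+\lambda_J\|\Delta p^{(i)}\|$, where $p^{(i)}$ is the part of $p$ on tree $i$. For the full system this gives $(\sum_iB_i^2)^{1/2}\le2\lambda_J\|\Delta p\|$. Therefore $\|\Delta\xi\|\le2\lambda_J\alpha_J\|\Delta p\|\le K\|\Delta p\|$. □

**Remark 1.** The occurrence of $g_\nu$ in the first equation of (9) is what makes the induction close. We have no bound independent of $M$ on how fast $r$ grows with $u$. The feedback turns a slope $r'\in[0,\infty)$ into the slope $(1-r')/(1+r')\in(-1,1]$ from input to output, and this is the range that (12) tolerates.

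We record one particular solution. Let $\omega=0$, let $p$ be the first unit vector, and denote the solution by $\xi^\circ$. A subtree with input $a>0$ and zero right-hand side is solved by $u_\nu=2a$ and $b_\nu=a$, with children's inputs $2a\sqrt{c_k}$; all shortfalls $d_k$ then vanish. Hence the part of $\xi^\circ$ on tree $i$ is $2^{-i}$ times its part on tree 0. If $\Pi$ is the projection onto the coordinates of the last tree, then

$$\|\xi^\circ\|\ge1,\qquad\|\Pi\xi^\circ\|\ge\tfrac{\sqrt3}{2}\,2^{-m}\|\xi^\circ\|. \tag{14}$$

## 3. The Linear Problem

We now hide the coordinates of the tree in a large space. Let $U$ be an $n\times N$ matrix with orthonormal columns $U_1,\dots,U_N$, and let $\eta>0$ satisfy $(1+K)\eta\sqrt N\le1/2$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^N$, put

$$\vartheta(x)=\sqrt{1+\|x\|^2},\qquad\xi(x)=U^\top x-\eta\,\vartheta(x)\mathbf 1.$$

For $X=(x,w,y)\in\mathbb R^{3n}$ define

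$$\varphi(X)=\Psi\big(\xi(x),U^\top w\big)+3\beta\big(\|x\|^2+\|w\|^2\big),\qquad AX=(y,-x,w). \tag{15}$$

The matrix $A$ is orthogonal and does not involve $U$. Let $\varphi^k$ be defined like $\varphi$, with $\Psi^k$ in place of $\Psi$. By the Chain Lemma, $\varphi^k$ depends on $U$ only through $U_1,\dots,U_{k+1}$.

**Proposition 2.** *The functions $\varphi$ and $\varphi^k$ are convex, vanish with their gradients at 0, and have $\ell$-Lipschitz gradients, where $\ell=12\beta$. For the data (15), the map $L$ is single-valued everywhere and Lipschitz with constant $\kappa_1=4K(1+\ell)^2$. For $q=(0,U_1,0)$ the solution is $X^*=(x^*,0,-6\beta x^*)$, where*

$$\|x^*-U\xi^\circ\|\le(1+K)(1+2K)\,\eta\sqrt N. \tag{16}$$

**Proof.** We have $\|\nabla\xi\|\le2$, $\|\xi\|\le2\vartheta$ and $\|\nabla^2\vartheta\|\le1/\vartheta$. By the Chain Lemma and the chain rule, the first term of $\varphi$ has a gradient that is Lipschitz with constant $4\beta+2\beta$. That term vanishes near $x=0$, where all $\xi_i(x)$ are negative. The same applies to $\varphi^k$, and the first assertion follows.

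For $q=(q_1,q_2,q_3)$, problem (1) reads

$$w=-q_3,\qquad x-U\nabla_\omega\Psi\big(\xi(x),U^\top w\big)=q_2+6\beta w,\qquad y=-q_1-\nabla_x\varphi(x,w). \tag{17}$$

The map $E_w(x)=x-U\nabla_\omega\Psi(U^\top x,U^\top w)$ is the identity on the orthogonal complement of the range of $U$. On that range it is the map of Proposition 1. So it has a $K$-Lipschitz inverse.

Put $s(x)=\eta\vartheta(x)U\mathbf 1$. The middle equation of (17), with right-hand side $p$, is equivalent to

$$x=s(x)+E_w^{-1}\big(p-s(x)\big). \tag{18}$$

The right-hand side of (18) is a contraction in $x$ with factor $1/2$. Hence the solution is unique, and it is $2K$-Lipschitz in $p$. Taking the variation of $w$ into account, we obtain

$$\|\Delta w\|\le\|\Delta q\|,\qquad\|\Delta x\|\le2K(1+\ell)\|\Delta q\|,\qquad\|\Delta y\|\le\|\Delta q\|+\ell\big(\|\Delta x\|+\|\Delta w\|\big).$$

These estimates give the constant $\kappa_1$.

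For $q=(0,U_1,0)$ we have $w=0$. Since $\Psi(\cdot,0)=0$, it follows that $y=-6\beta x^*$. The solution of (18) for $p=0$ is $0$, so $\|x^*\|\le2K$. Comparing (18) with $U\xi^\circ=E_0^{-1}(U_1)$ gives (16). □

**Hiding Lemma.** *Let $k<N$ and $X=(x,w,y)$. Let $x^\perp$ be the component of $x$ orthogonal to $U_1,\dots,U_k$, and suppose that*

$$|\langle U_j,x^\perp\rangle|\le\eta\|x^\perp\|\quad\text{for all }j>k. \tag{19}$$

*Then, for every $\mu\ge0$, the functions $\varphi$ and $\varphi^k$ coincide near $X'=\operatorname{prox}_{\mu\varphi^k}(X)$. In particular, $\operatorname{prox}_{\mu\varphi}(X)=X'$.*

**Proof.** Write $X'=(x',w',y')$ and $\zeta=\nabla_\xi\Psi^k(\xi(x'),U^\top w')$. Only the first $k$ entries of $\zeta$ can be nonzero, and $\eta|\langle\mathbf 1,\zeta\rangle|\le2\beta\vartheta(x')$. The equation $X=X'+\mu\nabla\varphi^k(X')$ gives

$$x=c\,x'+\mu U\zeta,\qquad c=1+\mu\Big(6\beta-\frac{\eta\langle\mathbf 1,\zeta\rangle}{\vartheta(x')}\Big)\ge1.$$

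Hence $x'^\perp=x^\perp/c$. By (19), $|\langle U_j,x'\rangle|\le\eta\|x'\|<\eta\vartheta(x')$ for $j>k$. So $\xi_j(x')<0$ for $j>k$, and all the terms $\Psi_i$ with $i\ge k+2$ vanish near $X'$. □

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c_\delta>0$ and $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\varepsilon\in(0,1/4]$,*

$$T(\kappa,\infty,\varepsilon)\ge c_\delta\,\kappa^{2-\delta}\log(1/\varepsilon).$$

*The bound already holds for problems in which $A$ is the orthogonal matrix in (15) and $\nabla\varphi$ is Lipschitz with a constant depending only on $\delta$. It remains valid if each query also returns the value and gradient of $\varphi$ at the query point.*

**Proof.** Since $\Lambda^2=49M(10+\ln M)$, we can fix $M$ with $(8\Lambda)^{2-\delta}\le M$. Put $\kappa_0=72(1+\ell)^2$. Given $\kappa\ge\kappa_0$, take the largest $J\ge0$ with $\kappa_0(8\Lambda)^J\le\kappa$. Then

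$$2\kappa_1\le\kappa,\qquad M^J\ge\Big(\frac{\kappa}{8\Lambda\kappa_0}\Big)^{2-\delta}. \tag{20}$$

Take $m=\lfloor\log_2(1/\varepsilon)\rfloor-1$, so that $2^{-m}\ge2\varepsilon$ and $m\ge\frac13\log_2(1/\varepsilon)$.

Let $\Pi_U$ be the projection onto the span of the columns of $U$ belonging to the last tree. Since $\sqrt3>3/2$, (14) and (16) allow us to choose $\eta$ so small that, for all $n$ and $U$,

$$\|\Pi_Ux^*\|>\big(\tfrac32\varepsilon+2\eta\sqrt N\big)\|x^*\|. \tag{21}$$

Finally take $n\ge N+4N^2/\eta^2$. With reference point $(0,0)$ and $q=(0,U_1,0)$, the data (15) belong to $\mathcal P(\kappa,\infty)$ for every $U$.

Consider a method that makes $T<mN_1$ queries, and draw $U$ uniformly at random. Alongside the true run, consider the *truncated run*, which uses the same random choices but answers the $k$th query with $\varphi^k$ in place of $\varphi$. In the truncated run, let $x_k$ be the first block of the $k$th query point. Let $\hat X=(\hat x,\hat w,\hat y)$ be the output of that run, and put

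$$x_{T+1}=\frac{\hat x-6\beta\hat y}{1+36\beta^2}.$$

For $k\le T+1$, the vector $x_k$ is determined by $U_1,\dots,U_k$ and the random choices of the method. Conditionally on these, each $U_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $n-k$. By Markov's inequality, $x_k$ violates (19) for a given $j$ with probability at most $1/(\eta^2(n-N))$. There are at most $N^2$ pairs $(k,j)$. So, with probability at least $3/4$, every $x_k$ satisfies (19).

On this event the two runs coincide, by the Hiding Lemma and induction on $k$. The case $\mu=0$ of that lemma covers values and gradients. We claim that on the same event

$$\|\hat X-X^*\|>\tfrac32\varepsilon\|X^*\|. \tag{22}$$

Suppose not. Project $\hat X$ orthogonally onto the subspace $\{(x,0,-6\beta x)\}$, which contains $X^*$. This gives $\|x_{T+1}-x^*\|\le\frac32\varepsilon\|x^*\|$, and in particular $\|x_{T+1}\|\le2\|x^*\|$. All the columns belonging to the last tree have index greater than $T+1$. So (19) yields $\|\Pi_Ux_{T+1}\|\le2\eta\sqrt N\|x^*\|$. Together these inequalities contradict (21).

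Averaging over $U$, we find a fixed $U$ for which the method succeeds with probability at most $1/4$. Therefore $T(\kappa,\infty,\varepsilon)\ge mN_1\ge2mM^J$, and (20) completes the proof. □

Since $\mathcal P(\kappa,\infty)\subset\mathcal P(\kappa,\rho)$, Theorem 1 gives the lower bound in (4) for every $\rho$.

## 4. Application to Convex Sets and to Games

The same obstruction occurs for problem (2), even if the neighborhood of strong regularity is arbitrarily large compared with the perturbation.

**Theorem 2.** *Let $\delta$, $\kappa$ and $\varepsilon$ be as in Theorem 1, and let $4\kappa\le\rho<\infty$. A method that succeeds with probability at least $1/2$ on every problem in $\mathcal P(\kappa,\rho)$ of the form (2) needs at least $c_\delta\kappa^{2-\delta}\log(1/\varepsilon)$ projections.*

**Proof.** Keep the choices made in the proof of Theorem 1. For a large number $\Gamma>\rho$, to be chosen independently of $U$, put

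$$C=\{(X,\tau):\tau\ge\varphi(X)/\Gamma\},\qquad\tilde A(X,\tau)=(AX,0),\qquad\tilde q_0=(0,\Gamma),\qquad\tilde q=(q,\Gamma).$$

The reference solution is the origin, with normal vector $(0,-\Gamma)$. We have $\|\tilde q-\tilde q_0\|=1$, so $R=\rho$.

The last component of the normal vector is negative throughout $G_\rho$. Hence every element of $G_\rho$ has the form

$$\Big(\big(X,\varphi(X)/\Gamma\big),\ \big((\gamma/\Gamma)\nabla\varphi(X),-\gamma\big)\Big),\qquad\|X\|\le\rho,\quad|\gamma-\Gamma|\le\rho.$$

For two such elements, the vector on the right in Definition 1 is

$$D=\big(\Delta[AX+(\gamma/\Gamma)\nabla\varphi(X)],\ -\Delta\gamma\big).$$

With $\theta=\ell\rho/\Gamma$ we have

$$\big\|\Delta[(\gamma/\Gamma-1)\nabla\varphi(X)]\big\|\le\theta\big(\|\Delta X\|+|\Delta\gamma|\big),\qquad|\Delta\tau|\le\theta\|\Delta X\|.$$

Proposition 2 then gives $\|\Delta X\|\le\kappa_1\big((1+\theta)\|D\|+\theta\|\Delta X\|\big)$. For large $\Gamma$, the matrix $\tilde A$ is therefore $2\kappa_1$-injective on $G_\rho$. By (20), the problem belongs to $\mathcal P(\kappa,\rho)$.

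The point $(X^*,\varphi(X^*)/\Gamma)$ solves the problem for $\tilde q$. We have $\|X^*\|\le\kappa_1$, $\|\nabla\varphi(X^*)\|\le1+\kappa_1$ and $0\le\varphi(X^*)\le\ell\|X^*\|^2/2$. So for large $\Gamma$ the corresponding pair lies in $G_\rho$, and the solution has norm at most $\frac32\|X^*\|$. Success is thus incompatible with (22).

Define $C^k$ like $C$, with $\varphi^k$ in place of $\varphi$. The projection of $(X,\tau)$ onto $C^k$ has first component $\operatorname{prox}_{\mu\varphi^k}(X)$ for some $\mu\ge0$. Under (19), the Hiding Lemma shows that $C$ and $C^k$ coincide near this projection, so it is also the projection onto $C$. The proof of Theorem 1 now applies, with the $k$th query of the truncated run answered by projecting onto $C^k$. □

The hard problems also describe Nash equilibria. Let three players choose $x$, $w$ and $y$, with respective costs

$$\varphi(x,w)+\langle y,x\rangle,\qquad\varphi(x,w)+\langle U_1-x,w\rangle,\qquad\langle w,y\rangle.$$

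Each cost is convex in its owner's variable, and the equilibrium conditions are (17) with $q=(0,U_1,0)$. A general $q$ adds linear terms to the costs. Theorem 1 therefore has the following consequence.

**Corollary 1.** *Let $\delta$, $\kappa$ and $\varepsilon$ be as in Theorem 1. Consider unconstrained three-player games whose costs are convex in each player's own variable and have $(\ell+1)$-Lipschitz gradients, where $\ell$ depends only on $\delta$. Suppose that the equilibrium is unique and $\kappa$-Lipschitz under all linear perturbations of the costs. In unrestricted dimension, finding the equilibrium to relative accuracy $\varepsilon$ with probability at least $1/2$ takes at least $c_\delta\kappa^{2-\delta}\log(1/\varepsilon)$ evaluations of the costs and their gradients in the worst case.*

## 5. Sharpness of the Exponent

For the upper bound we use the D-gap function of Peng [11] and of Yamashita, Taji and Fukushima [17], together with Polyak's convergence argument [12]. After translating $\varphi$ and adding a linear function, we may assume $x_0=v_0=q_0=0$.

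For $i=1,2$, let $e_i(u)=\min_y\{\varphi(y)+\|y-u\|^2/(2i)\}$ be the Moreau envelope. Given $(x,v)$, put

$$y_i=\operatorname{prox}_{i\varphi}(x+iv),\qquad v_i=v+(x-y_i)/i,\qquad\bar y=y_1-y_2,\qquad\bar v=v_1-v_2,$$

$$\Theta(x,v)=\tfrac12\|v\|^2+e_1(x+v)-e_2(x+2v),\qquad\varrho(x,v)=\|x-y_1\|.$$

Both pairs $(y_i,v_i)$ lie in $\operatorname{gph}\partial\varphi$. The residual $\varrho$ vanishes exactly on that graph and is nonexpansive in each argument.

**Gap Lemma.** *We have $\nabla\Theta=(\bar v,-\bar y)$ and $\varrho^2/4\le\Theta\le\|\bar y+\bar v\|^2\le\varrho^2$. Moreover,*

$$\Theta(x+d,v+d')\le\Theta(x,v)+\langle\bar v,d\rangle-\langle\bar y,d'\rangle+\tfrac12\|d'\|^2+\tfrac12\|d+d'\|^2.$$

**Proof.** The gradient formula follows from $\nabla e_i(x+iv)=v_i$. The last inequality holds because $\nabla e_1$ is nonexpansive and $e_2$ is convex.

Completing squares gives $\Theta=m_1-m_2$, where

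$$m_i=\min_y\big\{\varphi(y)-\langle v,y-x\rangle+\|y-x\|^2/(2i)\big\}$$

is attained at $y_i$. Inserting each minimizer into the other problem yields $\|x-y_1\|^2\le4\Theta\le\|x-y_2\|^2$. Finally, $x-y_2=2(\bar y+\bar v)$ and $x-y_1=\bar y+2\bar v$. Since $\langle\bar y,\bar v\rangle\ge0$, we have $\|\bar y+\bar v\|\le\|\bar y+2\bar v\|$. □

For a matrix $B$ and a vector $q$, let $\Phi(x)=\Theta(x,-q-Bx)$. Then $\nabla\Phi=B^\top\bar y+\bar v$, and each step of the iteration

$$x^{k+1}=x^k-\tfrac15\nabla\Phi(x^k) \tag{23}$$

takes two queries.

**Proposition 3.** *Let $\|B\|\le1$, and let $B^\top$ be $\kappa$-injective on $G_R$ with $\kappa\ge1$. If $\|q\|+2\|x^0\|\le R/(50\kappa)$, then (23) converges to a point $x^\infty$ with $(x^\infty,-q-Bx^\infty)\in G_R$, and*

$$\|x^k-x^\infty\|\le12\kappa\Big(1-\frac1{90\kappa^2}\Big)^{k/2}\varrho(x^0,-q-Bx^0).$$

**Proof.** Let $g=\nabla\Phi(x^k)$. The Gap Lemma gives $\Phi(x^{k+1})\le\Phi(x^k)-\|g\|^2/10$. If both pairs $(y_i,v_i)$ at $x^k$ lie in $G_R$, then $\|\bar y\|\le\kappa\|g\|$, and so $\sqrt{\Phi(x^k)}\le\|\bar y+\bar v\|\le3\kappa\|g\|$. It follows that

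$$\Phi(x^{k+1})\le\Big(1-\frac1{90\kappa^2}\Big)\Phi(x^k),\qquad\|x^{k+1}-x^k\|\le12\kappa\Big(\sqrt{\Phi(x^k)}-\sqrt{\Phi(x^{k+1})}\Big). \tag{24}$$

Now $y_1+v_1=x+v$ and $y_2+v_2=x+v-(\bar y+\bar v)$, while $\varrho\le\|x\|+\|v\|$. So both sums have norm at most $2(\|q\|+2\|x^k\|)$.

Put $s=\|q\|+2\|x^0\|$, so that $\sqrt{\Phi(x^0)}\le s$. As long as (24) has held at all previous steps, $\|x^k-x^0\|\le12\kappa s$, and the two sums have norm at most $50\kappa s\le R$. By induction (24) holds at every step, and the conclusions follow. □

**Theorem 3.** *There is an absolute constant $C$ such that, for $\kappa\ge1$, $10^8\kappa^3\le\rho\le\infty$ and $\varepsilon\in(0,1/4]$,*

$$T(\kappa,\rho,\varepsilon)\le C\kappa^2\log(\kappa/\varepsilon).$$

*The bound is attained by (23) with $B=A$ and $x^0=x_0$.*

**Proof.** Proposition 3 with $B=A$ requires injectivity of $A^\top$, which we derive first. Put $R_1=R/(50\kappa)$ and $F=F_{A^\top}$. Since $A$ is $\kappa$-injective on $G_R$, Proposition 3 applies with $B=A^\top$.

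For $\|p\|<R_1$, run (23) with parameter $p$ from the origin, and call the limit $x(p)$. The convergence is locally uniform in $p$, so $u(p)=x(p)-p-A^\top x(p)$ is continuous. It satisfies $F(u(p))=-p$ and $u(0)=0$.

By invariance of domain, the range of $u(\cdot)$ is open. It is also relatively closed in $O=\{u:\|F(u)\|<R_1\}$, being the set of $u\in O$ with $u=u(-F(u))$. The connected set $\{\|u\|<R_1/2\}$ lies in $O$ and meets this range, so it is contained in the range. Hence $F$ is injective on $\{\|u\|<R_1/2\}$.

Let $R_2=R_1/(400\kappa)$, and take $u,u'$ of norm at most $R_2$. Put $x=P(u)$, $p=-F(u)$ and $p'=-F(u')$. Run (23) with $B=A^\top$ and parameter $p'$ from $x$. The initial residual is at most $\|p-p'\|$, so the limit $x''$ satisfies

$$\|x''-x\|\le12\kappa\|p-p'\|\le48\kappa R_2.$$

The point $u''=x''-p'-A^\top x''$ has $F(u'')=F(u')$ and $\|u''\|\le100\kappa R_2<R_1/2$. Therefore $u''=u'$ and $x''=P(u')$. This shows that $A^\top$ is $12\kappa$-injective on $G_{R_2}$.

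Since $\rho\ge10^8\kappa^3$, we have $\|q\|\le R_2/(600\kappa)$. Proposition 3 now applies with $B=A$, the constant $12\kappa$ and the radius $R_2$. Its limit is $x^*$, and the initial residual is at most $2\|x_0-x^*\|$. This gives the stated bound. □

Theorems 1, 2 and 3 combine as follows.

**Corollary 2.** *Fix $\varepsilon\in(0,1/4]$, and let $10^8\kappa^3\le\rho(\kappa)\le\infty$. Then*

$$\lim_{\kappa\to\infty}\frac{\log T(\kappa,\rho(\kappa),\varepsilon)}{\log\kappa}=2.$$

*If $\rho(\kappa)$ is finite, the same limit holds for the subclass of problems (2).*

**Remark 2.** The transpose enters here as it does in the critical face condition of [3]. That condition can be restated as follows: $A^\top y+v=A^\top y'+v'$ forces $y=y'$ whenever $y$ and $y'$ lie in two nested faces of the critical cone, and $v$ and $v'$ are normal to that cone along the respective faces. The descent in Proposition 3 uses the same implication in quantitative form, without the nesting.

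**Remark 3.** On the problems in $\mathcal P(\kappa,\infty)$ with monotone $A$, the exponent is at most 1. The argument is a standard restart; compare [2].

For $x=P(u)$ and $y=(I+A)^{-1}(2x-u-q)$, the Peaceman–Rachford map $Wu=u-2(x-y)$ is nonexpansive. Its fixed point is $u^*=x^*-q-Ax^*$. Since $(I+A)(x-y)=F_A(u)+q$, (3) gives $\|u-u^*\|\le3\kappa\|u-Wu\|$. Halpern's iteration satisfies $\|u^k-Wu^k\|\le2\|u^0-u^*\|/(k+1)$ by [6]. So $\lceil12\kappa\rceil$ queries halve the distance to $u^*$. Starting from $x_0-q-Ax_0$ and restarting, we succeed after $O(\kappa\log(1/\varepsilon))$ queries.

**Remark 4.** The lower bound has the following limits. It is not proved for polyhedral sets, for symmetric $A$, or for problems (2) with $\rho=\infty$, and we do not know the exponent in those cases. We also do not know whether the factor $\kappa^{-\delta}$ can be removed.

Lower bounds of order $\kappa\log(1/\varepsilon)$ are known for linear equations [8] and for strongly monotone saddle problems [19]. They rest on quadratic examples, for which that order is attainable. We know of no earlier bound of higher order in $\kappa$ for strongly regular linear variational inequalities. Without a stability assumption, fixed point problems can require exponentially many queries [4]. Yue, Fang and Lin [18] excluded acceleration for functions satisfying the Polyak–Łojasiewicz inequality, but the gradients of such functions need not be injective. The difficulty in Section 2 lies in keeping uniqueness and Lipschitz dependence under every perturbation.

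The oracle model goes back to Nemirovsky and Yudin [9]. The hiding argument of Section 3 follows the random rotation technique of Woodworth and Srebro [16] and of Carmon, Duchi, Hinder and Sidford [1]. What is new in our proof is the tree system of Section 2 and its realization with a convex function and an orthogonal matrix.

As for upper bounds, descent on gap functions for nonmonotone problems has been analyzed under other hypotheses by Li, Meng and Yang [5] and by Zhao, Zhu and Zhang [20]. The closest work to Theorem 3 is that of Su, Zhang and Zhao [15]. For gradient equations under uniform nondegeneracy, they obtain a dimension-free first-order bound that needs neither strong monotonicity nor a continuous Jacobian. Our lower bound uses a nonsymmetric matrix and does not decide the optimal rate in their setting.
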